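# The Sharp Feasibility Rate of an Accelerated Variance-Reduced Algorithm for Entropic Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm PDASGD-BC of Xie, Luo and Huo computes an entropic Wasserstein barycenter by averaging randomly selected transport plans. Their analysis gives an accelerated rate for the norm of the expected marginal residual. It leaves open the rate of the expected norm, which is the quantity that rounding requires. We determine this rate up to absolute constants. Let $K$ be the ratio of the largest cost to the regularization parameter. After $S$ epochs the expected residual has norm $O(K/S^2)$, whereas the worst-case expected norm is $\Theta(\min\{1,K^{4/3}/S^2\})$. The lower bound holds with four inputs and polynomial support size. It follows that regularizing, running PDASGD-BC and rounding takes $\widetilde\Theta(\epsilon^{-7/6})$ epochs for the unregularized problem. For general linearly constrained problems the accelerated rate is lost, and the sharp rate is $S^{-3/2}$.

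## 1. Introduction

A fixed-support Wasserstein barycenter is the common target marginal of $m$ transport plans of least total cost. Dual algorithms relax the requirement that these marginals agree and recover plans by averaging. For such algorithms a small objective gap means little by itself, because the plans induced by the zero dual vector already have objective value at most the optimum. What matters is how fast the marginals come to agree.

Xie, Luo and Huo (2022) apply accelerated variance reduction to the entropic semi-dual. Their algorithm, PDASGD-BC, spends $O(mn^2)$ operations per epoch on supports of size $n$. Write $r(x^S)$ for the vector of marginal disagreements of its random output. They prove an $S^{-2}$ rate for $\|\mathbb E\,r(x^S)\|_1$. For $\mathbb E\|r(x^S)\|_1$ they prove a bound through square roots of dual gaps, which is about $K/S$ when the gaps decay at the accelerated rate. Their Remark 5.5 and their discussion identify the difference between these two quantities as the obstacle to an unregularized guarantee. If the two had the same order, rounding would give complexity $\widetilde O(mn^2/\epsilon)$.

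We show that they do not have the same order, and we find the exact loss. The accelerated exponent in $S$ survives for barycenters, but the dependence on the cost scale rises from $K$ to $K^{4/3}$. In particular, after about $K^{2/3}$ epochs the output can have a residual of constant expected norm while its mean residual is $O(K^{-1/3})$. Table 1 lists the results.

**Table 1.** Worst-case guarantees for the output of PDASGD and PDASGD-BC.

| Quantity | Suggested by the mean residual | True order |
|---|---|---|
| Expected violation, general problem | $(L'+\overline L)R/S^2$ | $(L'+\overline L)R/S^{3/2}$ |
| Expected residual norm, barycenter | $K/S^2$ | $\min\{1,K^{4/3}/S^2\}$ |
| Epochs for unregularized accuracy $\epsilon$, up to logarithms | $\epsilon^{-1}$ | $\epsilon^{-7/6}$ |

The upper bound uses neither strong convexity of the semi-dual nor a variance bound for the plans. Sampling errors from different epochs cancel when they fall on the same columns, and we show that the column marginals can renew their support only $O(K^{2/3})$ times. The lower bound is an instance on which they do so.

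### 1.1 Related Work

PDASGD is based on Katyusha (Allen-Zhu, 2017). Our Lemma A.1 is the Katyusha estimate, organized as by Xie, Luo and Huo, with three normally discarded Bregman terms retained.

Li and Lin (2020) distinguish the norm of the expected violation from its expected norm for accelerated dual coordinate ascent. They obtain the accelerated rate for the latter in a Euclidean-type norm, and our Lemma A.2 is in the spirit of their argument. Alacaoglu, Cevher and Wright (2022) and Song et al. (2022) prove Euclidean expected-norm bounds for primal-dual coordinate methods. The loss found here comes from two features absent from those works: the $\ell_1$ norm, and the use of a single primal response per epoch.

Luo, Xie and Huo (2023) state an $\widetilde O(n^2/\epsilon)$ bound for two-marginal transport on the basis of a mean-residual estimate. Our example shows that such an estimate does not by itself justify rounding. It does not refute their bound, which concerns a different update. For unregularized barycenters, Dvinskikh and Tiapkin (2021) attain $\widetilde O(mn^2/\epsilon)$ by area convexity, so the rounded PDASGD-BC scheme is polynomially slower in the worst case. Our lower-bound proof uses the differential-equation view of acceleration, including its Bessel solutions, from Su, Boyd and Candès (2016).

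### 1.2 Organization

Section 2 fixes notation. Section 3 treats general linearly constrained problems, and Section 4 states the barycenter results. Section 5 constructs the hard instance. Section 6 discusses the scope of the results. The proofs are in the appendices.

## 2. Preliminaries and Notation

### 2.1 Barycenters and Entropic Regularization

Let $n\ge2$. The data are positive probability vectors $\mu_1,\dots,\mu_m\in\mathbb R^n$, positive weights $w_a$ with sum one, and nonnegative cost matrices $C_a$. Let $x=(\pi_1,\dots,\pi_m)$ range over nonnegative matrices with $\pi_a\mathbf 1=\mu_a$. Define
$$\bar\nu=\sum_a w_a\pi_a^\top\mathbf 1,\qquad r(x)_a=w_a(\pi_a^\top\mathbf 1-\bar\nu).$$
The entropic barycenter problem is
$$\min\ f(x)=\sum_a w_a\big(\langle C_a,\pi_a\rangle+\eta\langle\pi_a,\ln\pi_a\rangle\big)\quad\text{subject to } r(x)=0 .$$
The unregularized problem has $\eta=0$. When $\eta>0$, we let $K\ge1$ satisfy $C_a^{ij}\le\eta K$ for all $a,i,j$.

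### 2.2 Feasibility and Rounding

We measure infeasibility by $\|r(x)\|_1$. To *round* $x$ means to apply Algorithm 2 of Altschuler, Weed and Rigollet (2017) to each $\pi_a$, with target marginals $\mu_a$ and $\bar\nu$. This procedure scales down the columns whose sums exceed $\bar\nu$. It then adds $e_{\rm row}e_{\rm col}^\top/\|e_{\rm col}\|_1$, where $e_{\rm row}$ and $e_{\rm col}$ are the remaining deficits. By their Lemma 7, the result has the target marginals and differs from $\pi_a$ by at most $2\|\pi_a^\top\mathbf 1-\bar\nu\|_1$ in $\ell_1$.

### 2.3 Notation

We write $\operatorname{avg}$ for a uniform average and $u_\pm=\max\{\pm u,0\}$. The Euclidean norm on $\mathbb R^2$ and $\mathbb R^3$ is $|\cdot|$. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless a subscript indicates otherwise, and a tilde hides logarithms. For the dual objective $\phi$ under discussion,
$$D(g,g')=\phi(g)-\phi(g')-\langle\nabla\phi(g'),g-g'\rangle .$$

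## 3. The PDASGD Algorithm

### 3.1 Linearly Constrained Problems

Consider a convex problem $\min\{f(x):x\in Q,\ Ax=b\}$ with $d$ equality constraints. Let $\phi$ be its dual objective, $\lambda^*$ a minimizer of $\phi$, and $x(\lambda)$ the primal response. As in Xie, Luo and Huo, assume that $\nabla\phi(\lambda)=Ax(\lambda)-b$ and $\phi=\operatorname{avg}_i\phi_i$. Each $\phi_i$ is convex and $L_i$-smooth in $\ell_2$, and $\overline L=\operatorname{avg}_iL_i$.

### 3.2 The Iteration

Start from $y_0=z_0=\widetilde\lambda^0=0$. Epoch $s\ge0$ has parameter $\tau_s=2/(s+4)$ and steps $k\in I_s=\{sM+1,\dots,sM+M\}$. Step $k$ draws $i$ with probability proportional to $L_i$ and sets
$$
\begin{aligned}
\lambda_k&=\tau_sz_{k-1}+\tfrac12\widetilde\lambda^s+(\tfrac12-\tau_s)y_{k-1},\\
\widetilde G_k&=\nabla\phi(\widetilde\lambda^s)+(\overline L/L_i)\big(\nabla\phi_i(\lambda_k)-\nabla\phi_i(\widetilde\lambda^s)\big),\\
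z_k&=z_{k-1}-\widetilde G_k/(18\tau_s\overline L),\qquad y_k=\lambda_k-\widetilde G_k/(9\overline L).
\end{aligned}\tag{1}
$$
The next snapshot is $\widetilde\lambda^{s+1}=\operatorname{avg}_{I_s}y_k$. We call these sequences the *dual trajectory*. Given the trajectory, the points $\widehat\lambda_s$ are drawn independently and uniformly from $(\lambda_k)_{k\in I_s}$. The output is
$$x^S=\frac1W\sum_{s<S}\frac{x(\widehat\lambda_s)}{\tau_s},\qquad W=\sum_{s<S}\frac1{\tau_s}=\frac{S^2+7S}{4}.$$

### 3.3 Feasibility Analysis

Put $\mathcal E=2(\phi(0)-\phi(\lambda^*))+9\overline L\|\lambda^*\|_2^2/M$. Theorem 3.4 of Xie, Luo and Huo gives
$$\mathbb Ef(x^S)-f^*=O(\mathcal E/S^2).\tag{2}$$
Under the hypotheses of the next theorem, their Corollary 3.5 gives $\|\mathbb E[Ax^S-b]\|_1=O((L'+\overline L)R/S^2)$. Moving the expectation outside the norm costs a factor of order $\sqrt S$.

**Theorem 3.1.** *Suppose that $M=d$, that $\|\lambda^*\|_\infty\le R$, and that $\phi$ is $L'$-smooth with respect to $\ell_\infty$. Then*
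$$\mathbb E\|Ax^S-b\|_1=O\big((L'+\overline L)R/S^{3/2}\big).$$
*For every sufficiently large $S$, some problem satisfying these hypotheses attains this order.*

## 4. The Entropic Wasserstein Barycenter

### 4.1 Semi-dual structure

Dividing the costs and the dual iterates by $\eta$ does not change the plans produced by the algorithm. We therefore take $\eta=1$, except in Corollary 4.4. The semi-dual is
$$\Phi(g)=\sum_{a,i}w_a\mu_{a,i}\ln\sum_je^{g_{a,j}-C_a^{ij}},\qquad g\in H=\Big\{g:\sum_aw_ag_a=0\Big\}.$$
Let $p^{(a)}_i(g)$ be the softmax of $(g_{a,j}-C_a^{ij})_j$. The primal response is $\pi_a(g)^{ij}=\mu_{a,i}p^{(a)}_{ij}(g)$. The ambient gradient of $\Phi$ is the probability vector $q(g)=(w_a\pi_a(g)^\top\mathbf 1)_a\in\mathbb R^{mn}$. Its gradient on $H$ is $G=\Pi q$, where $\Pi$ is the orthogonal projection onto $H$.

PDASGD-BC is (1) on $H$, with $\overline L=1$ and $M=mn$. It draws row $(a,i)$ with probability $w_a\mu_{a,i}$ and uses
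$$\widetilde G_k=G(\widetilde\lambda^s)+\Pi\big[\mathbf e_a\otimes\big(p_i^{(a)}(\lambda_k)-p_i^{(a)}(\widetilde\lambda^s)\big)\big].\tag{3}$$

Xie, Luo and Huo assume lower bounds on the input and barycenter masses in order to bound the dual radius. The following elementary estimate makes those assumptions unnecessary.

**Proposition 4.1.** *The function $\Phi$ has a minimizer $g^*$ on $H$ with $\|g^*\|_\infty\le K$. For this minimizer, $\mathcal E\le11K^2$.*

### 4.2 The feasibility rate

Let $\bar x^S$ be the conditional expectation of $x^S$ given the dual trajectory. It is the weighted average of all $MS$ inner responses, which the algorithm does not compute.

**Theorem 4.2 (Upper bound).** *For every instance and every $S\ge1$,*
$$\|\mathbb E\,r(x^S)\|_1\le\mathbb E\|r(\bar x^S)\|_1=O(K/S^2),\qquad \mathbb E\|r(x^S)\|_1=O\big(\min\{1,K^{4/3}/S^2\}\big).$$

**Theorem 4.3 (Lower bound).** *There are absolute constants $c,c_0>0$ with the following property. Let $K,S\ge c_0$ and $K^{100}\le n\le K^{200}$. Then some instance with $m=4$, equal weights, costs in $[0,K]$ and $\mu_{a,i}\ge1/(6n)$ satisfies*
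$$\mathbb E\|r(x^S)\|_1\ge c\min\{1,K^{4/3}/S^2\}.$$

### 4.3 Complexity after rounding

**Corollary 4.4.** *Consider unregularized problems with costs in $[0,1]$, and let $\epsilon>0$ be sufficiently small. Run PDASGD-BC with regularization $\eta$ for $S$ epochs and round its output.*

1. *With $\eta=\epsilon/(4\ln n)$, the expected cost is within $\epsilon$ of optimal after $S=O(\epsilon^{-7/6}\ln^{2/3}n)$ epochs.*
2. *There is an absolute $c'>0$ such that, whenever $0<\eta\le\epsilon$, $\eta^{-100}\le n\le\eta^{-200}$ and $c_0\le S\le c'\epsilon^{-7/6}$, some instance with $m=4$ has expected excess cost greater than $\epsilon$.*

Part 2 covers the choice of $\eta$ in part 1, for example with $n=\lceil\epsilon^{-150}\rceil$.

## 5. The Hard Instance

### 5.1 Heavy and light columns

The instance has two kinds of columns. *Heavy* columns come in large blocks of identical copies, so their dual coordinates move slowly and almost deterministically. *Light* columns are not copied, so their coordinates equilibrate quickly and feel the sampling noise at full strength.

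The heavy coordinates determine a point $X\in\mathbb R^2$. The light columns are divided into groups, one of which is favored at each position $X$, and together they create a convex potential for $X$. The point slides down a shallow slope, strikes an oblique wall, and leaves along a fast zigzag. It then favors a new group in a constant fraction of the epochs. In each such epoch, the stale snapshot injects noise into the group just left.

### 5.2 Construction

Let $\beta_0\ge150$ be a large absolute constant and $\delta>0$ a small one, chosen in this order in Appendix C. Take positive integers $P,T$ with
$$P/\delta\le T\le\delta P^2,\qquad K\ge1000PT,\qquad K^{100}\le n\le K^{200}.\tag{4}$$
Set $N=10PT\lceil\sqrt K\rceil$, $B=\lfloor n/(18\beta_0)\rfloor$ and $\beta=n/(18B)$.

**The potential.** For $X\in\mathbb R^2$, put
$$u(X)=\tfrac45X_1-\tfrac35X_2,\qquad\Lambda(X)=\Big(\frac{u(X)_+}P,\frac{X_2}P,\frac{X_1}T\Big),\qquad\Psi(X)=\tfrac12|\Lambda(X)|^2 .$$
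The function $\Psi$ is convex, and its gradient is $O(P^{-2})$-Lipschitz. A *label* is a vector $t\in\mathbb Z^3$ with $t_1\ge0$ and $|t|\le P/10$. Define
$$\xi(t)=\frac{t_1}P\Big(\frac45,-\frac35\Big)+\Big(\frac{t_3}T,\frac{t_2}P\Big),\qquad\kappa(t)=(\tfrac12,\tfrac12)+\xi(t)\in[0.3,0.7]^2,$$
$$\Delta(t,X)=\Psi(X)+\tfrac12|t|^2-\langle\xi(t),X\rangle=\tfrac12|t-\Lambda(X)|^2+t_1u(X)_-/P.\tag{5}$$
Let $t(X)$ be $\Lambda(X)$ rounded coordinatewise to the nearest integer. If $|\Lambda(X)|\le P/20$, then $t(X)$ is a label and $\Delta(t(X),X)\le3/8$.

**Columns.** Let $\mathbb T=\{0,\dots,N-1\}^2$. There is a light column $(v,t)$ for each $v\in\mathbb T$ and each label $t$. Since $N\kappa(t)$ is integral, this column determines $v'\in\mathbb T$ and $\sigma\in\{0,1\}^2$ by
$$v+N\kappa(t)=v'+N\sigma .\tag{6}$$
For fixed $t$, the map $v\mapsto v'$ is a bijection, and so $\operatorname{avg}_v\sigma=\kappa(t)$. There are at most $K^5/4$ light columns.

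There are four blocks of $B$ heavy columns, indexed by $(l,\varsigma)\in\{1,2\}\times\{0,1\}$. The remaining columns form a fifth heavy block, which has at least $B$ columns.

**Rows.** Inputs 1 and 2 each have a row of mass $1/(3N^2)$ for every point of $\mathbb T$. They also have a *private* row of mass $1/6$ for each block $(l,\varsigma)$. For $l=1,2$, input $2+l$ has two *shared* rows, numbered $0$ and $1$, of mass $1/3$. It also has private rows of mass $1/6$ for the blocks $(3-l,0)$ and $(3-l,1)$.

To reach $n$ rows, split one private row of each input into equal copies. This changes neither $\Phi$ nor the law of (3).

**Costs.** The following entries are called *edges*.

- Light column $(v,t)$ has cost $|t|^2/2$ in row $v$ of input 1 and cost $0$ in row $v'$ of input 2. It has cost $\ln N^2$ in shared row $\sigma_l$ of input $2+l$.
- A column of block $(l,\varsigma)$ has cost $\ln B$ in shared row $\varsigma$ of input $2+l$, and in the block's private row of each other input.

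Every other entry has cost $K/2$.

**Starting point.** If $g\in H$ is constant on blocks, write $g^{\rm L}$ for its light part and $h\in\mathbb R^{4\times5}$ for its block values. We call $h$ the heavy part. Set
$$b_{l,\varsigma}=h_{2+l,(l,\varsigma)},\qquad X(h)=(b_{1,0}-b_{1,1},\ b_{2,0}-b_{2,1}).$$
Let $g^0$ vanish except on block $(1,0)$, where it equals $-PT/100$ for input 3 and $PT/100$ for input 1.

We analyze the run started at $g^0$. It is a translate of the run started at zero for the costs $C_a^{ij}-g^0_{a,j}+PT/100\in[0,K]$, and the two runs produce the same plans. These shifted costs define the instance of Theorem 4.3. By symmetry, all iterates are constant on blocks.

### 5.3 Properties of the instance

For a label $t$, define reference plans $\pi^t_a$ as follows. Put mass $1/(3N^2)$ on each edge of each column $(v,t)$. Spread the remaining mass of each private or shared row uniformly over its block. Write $\mathrm{KL}_t(g)=\sum_a\mathrm{KL}(\pi_a^t\,\|\,\pi_a(g))$.

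Call $h$ *admissible* if $|\Lambda(X(h))|\le P/20$ and $\|h\|_\infty\le PT$. The first proposition says that minimizing over the light coordinates leaves $\Psi/12$, up to a bounded error.

**Proposition 5.1.** *Let $g\in H$ have heavy part $h$, and let $X=X(h)$. For every label $t$ there is $e_t\in[0,2\ln2]$ with*
$$12\Phi(g)=\Psi(X)-\Delta(t,X)+3\,\mathrm{KL}_t(g)+e_t.\tag{7}$$
*If $h$ is admissible, then $12\Phi(g)\ge\Psi(X)-1$. In that case there is also a point $U(h)\in H$ with heavy part $h$ such that*
$$\|U(h)\|_\infty\le K,\qquad12\Phi(U(h))\le\Psi(X)+O(1),\qquad p^{(1)}_{v,(v,t)}(U(h))\le2e^{-\Delta(t,X)/4}.\tag{8}$$

With equal weights, $r(x(g))=G(g)$. For a column $j$, put $G_j^+=G_{3,j}+G_{4,j}$. The second proposition gives many epochs whose residuals fluctuate on disjoint sets of columns.

**Proposition 5.2.** *For suitable absolute constants $\beta_0,\delta,c>0$, the dual trajectory has both of the following properties with probability at least $1/2$.*

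1. *For every $s<T$, $\ \sum_{j\ \rm light}|\operatorname{avg}_{I_s}G_j^+(\lambda_k)|\le1/K$.*
2. *There are at least $cT$ epochs $s\in[cT,T)$, with pairwise distinct labels $t^s$, such that*
$$\operatorname{avg}_{k\in I_s}\sum_{v\in\mathbb T}|G^+_{(v,t^s)}(\lambda_k)|\ge c .$$

## 6. Discussion

At a fixed cost scale, the realized plans of PDASGD-BC become feasible at the accelerated rate. The price is a factor $K^{1/3}$ over the mean-residual bound, and no sharper analysis can remove it. Since $\bar x^S$ has no such loss, it is caused by keeping only one response per epoch.

The lower bound concerns this algorithm, with its stated step sizes, epoch length and output rule. It is not an oracle lower bound for barycenters. The support size has not been optimized, and we make no claim about typical data.

The proof of Theorem 4.2 also applies to two-marginal PDASGD with $M=n$, with $K$ replaced by $1+\|\lambda^*\|_\infty/\eta$. Whether the exponent $4/3$ is sharp there, or for fewer than four inputs, remains open.

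## Appendix A. Proofs for the General Results

### A.1 Auxiliary Estimates

**Lemma A.1.** *For every $S$ we have $9\overline L\,\mathbb E\|z_{SM}-\lambda^*\|_2^2\le M\mathcal E$. Moreover,*
$$\sum_{s\ge0}\frac1{\tau_s^2}\,\mathbb E\operatorname{avg}_{I_s}\Big[\tfrac25D(\widetilde\lambda^s,\lambda_k)+(\tfrac12-\tau_s)D(y_{k-1},\lambda_k)+\tfrac12D(y_k,\widetilde\lambda^{s+1})\Big]\le\mathcal E .$$

*Proof.* *Step 1. One inner step.* Fix $k\in I_s$. Write $\tau=\tau_s$, $G=\nabla\phi(\lambda_k)$ and $\bar\phi=\phi-\phi(\lambda^*)$. Let $\mathbb E_k$ denote expectation over the $k$th draw. Co-coercivity of the components gives
$$\sigma^2:=\mathbb E_k\|\widetilde G_k-G\|_2^2\le2\overline LD(\widetilde\lambda^s,\lambda_k).$$
By $\overline L$-smoothness of $\phi$ and by expanding a square,
$$\mathbb E_k\phi(y_k)\le\phi(\lambda_k)-\frac{\|G\|_2^2}{9\overline L}+\frac{\|G\|_2^2+\sigma^2}{162\overline L},$$
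$$9\overline L\tau^2\big(\mathbb E_k\|z_k-\lambda^*\|_2^2-\|z_{k-1}-\lambda^*\|_2^2\big)=-\tau\langle G,z_{k-1}-\lambda^*\rangle+\frac{\|G\|_2^2+\sigma^2}{36\overline L}.$$
The definition of $\lambda_k$ and convexity give
$$\bar\phi(\lambda_k)-\tau\langle G,z_{k-1}-\lambda^*\rangle\le\tfrac12\big[\bar\phi(\widetilde\lambda^s)-D(\widetilde\lambda^s,\lambda_k)\big]+(\tfrac12-\tau)\big[\bar\phi(y_{k-1})-D(y_{k-1},\lambda_k)\big].$$
Add the last three displays. The coefficient of $\|G\|_2^2$ is negative, and the variance terms total at most $\frac{11}{162}D(\widetilde\lambda^s,\lambda_k)$. Hence
$$\begin{aligned}&\mathbb E_k\big[\bar\phi(y_k)+9\overline L\tau^2\|z_k-\lambda^*\|_2^2\big]+\tfrac25D(\widetilde\lambda^s,\lambda_k)+(\tfrac12-\tau)D(y_{k-1},\lambda_k)\\&\qquad\le\tfrac12\bar\phi(\widetilde\lambda^s)+(\tfrac12-\tau)\bar\phi(y_{k-1})+9\overline L\tau^2\|z_{k-1}-\lambda^*\|_2^2 .\end{aligned}$$

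*Step 2. Telescoping.* Define
$$\mathcal V_s=\frac{M\bar\phi(\widetilde\lambda^s)}{2\tau_s^2}+\frac{1/2-\tau_s}{\tau_s^2}\bar\phi(y_{sM})+9\overline L\|z_{sM}-\lambda^*\|_2^2,\qquad\mathcal V_0=M\mathcal E.$$
Sum Step 1 over $I_s$, divide by $\tau_s^2$, take expectations, and leave only $\mathbb E\mathcal V_s$ on the right. On the left, the coefficient of $\bar\phi(y_k)$ is
$$\frac{1/2+\tau_s}{\tau_s^2}\ge\frac1{2\tau_{s+1}^2}\quad(k<sM+M),\qquad\frac1{\tau_s^2}\ge\frac{1-\tau_{s+1}}{\tau_{s+1}^2}\quad(k=sM+M).$$
Also $\sum_{I_s}\bar\phi(y_k)=M\bar\phi(\widetilde\lambda^{s+1})+\sum_{I_s}D(y_k,\widetilde\lambda^{s+1})$. Thus $\mathbb E\mathcal V_s-\mathbb E\mathcal V_{s+1}$ is at least $M$ times the $s$th term of the series. Both claims follow. ∎

**Lemma A.2.** $\ \mathbb E\big\|\sum_{s<S}\tau_s^{-1}\operatorname{avg}_{I_s}\nabla\phi(\lambda_k)\big\|_2\le15\sqrt{\overline L\mathcal E/M}$.

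*Proof.* The $z$-update gives $\sum_{s<S}\tau_s^{-1}\sum_{I_s}\widetilde G_k=-18\overline Lz_{SM}$. By Lemma A.1 and $9\overline L\|\lambda^*\|_2^2\le M\mathcal E$, this vector has expected norm at most $12\sqrt{\overline LM\mathcal E}$. Replacing each $\widetilde G_k$ by $\nabla\phi(\lambda_k)$ changes it by a martingale with second moment at most
$$2\overline L\sum_s\tau_s^{-2}\sum_{I_s}\mathbb ED(\widetilde\lambda^s,\lambda_k)\le5\overline LM\mathcal E.$$
Divide by $M$. ∎

### A.2 Proof of Theorem 3.1

We have $W(Ax^S-b)=\sum_{s<S}\tau_s^{-1}\nabla\phi(\widehat\lambda_s)$. By Lemma A.2 and $M=d$, the conditional mean of this sum given the trajectory has expected $\ell_1$ norm at most $15\sqrt{\overline L\mathcal E}$.

Smoothness gives $\|\nabla\phi(\lambda_k)-\nabla\phi(\widetilde\lambda^s)\|_1^2\le2L'D(\widetilde\lambda^s,\lambda_k)$. The expected distance from the conditional mean is therefore at most
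$$2\sum_{s<S}\tau_s^{-1}\big(2L'\,\mathbb E\operatorname{avg}_{I_s}D(\widetilde\lambda^s,\lambda_k)\big)^{1/2}\le2\sqrt{5L'S\mathcal E}.$$
Since $\mathcal E\le(L'+9\overline L)R^2$, the upper bound follows.

For the lower bound, use Theorem 4.3 with $K=S^{3/2}$. Place the row constraints in $Q$, and take $Ax=r(x)$ and $b=0$. Up to a constant, the dual objective on $\mathbb R^{4n}$ is $\Phi(\Pi\lambda)$, and (1) is PDASGD-BC. We may take $\overline L=1$, $L'=4$ and $R=K$. The expected violation is $\Omega(1)=\Omega(R/S^{3/2})$. ∎

## Appendix B. Proofs of the Barycenter Upper Bounds

### B.1 Proof of Proposition 4.1

For $g\in H$ and any column $j$, we have $\sum_aw_a\max g_a=\sum_aw_a(\max g_a-g_{a,j})$. Hence, for every input $a$,
$$\Phi(g)\ge w_a(\max g_a-\min g_a)-K.\tag{9}$$
The function $\Phi$ is invariant under shifts $g_a\mapsto g_a+c_a\mathbf 1$ with $\sum_aw_ac_a=0$. By (9) it is coercive modulo these shifts, so a minimizer $g$ exists.

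At $g$ the plans have a common column marginal $\nu$. Thus $\nu_j=e^{g_{a,j}}\sum_i\alpha_{a,i}e^{-C_a^{ij}}$ for positive numbers $\alpha_{a,i}$. It follows that $g_{a,j}-\ln\nu_j\in[c_a,c_a+K]$ for constants $c_a$. Subtracting the weighted average over $a$ gives $|g_{a,j}-c_a+\sum_bw_bc_b|\le K$, and a shift yields $g^*$.

Finally, $\Phi$ is 1-Lipschitz in $\ell_\infty$, so $\mathcal E\le2K+9K^2$. ∎

### B.2 Proof of Theorem 4.2

*Step 1. The conditional mean.* Define $(\mathsf Rq)_a=q_a-w_a\sum_bq_b$. This map has $\ell_1$ operator norm at most 2 and vanishes on $H^\perp$. Hence $r(x(g))=\mathsf Rq(g)=\mathsf RG(g)$, and $\|r(x^S)\|_1\le2$. Lemma A.2 on $H$, with $M=mn$, gives
$$W\,\mathbb E\|r(\bar x^S)\|_1\le30\sqrt{\mathcal E}=O(K).$$

*Step 2. Movement of the marginals.* A direct computation gives
$$D(g,g')=\sum_aw_a\mathrm{KL}(\pi_a(g')\,\|\,\pi_a(g))\ge\mathrm{KL}(q(g')\,\|\,q(g)).\tag{10}$$
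In this proof $j$ ranges over all $mn$ coordinates. Relative entropy dominates $\frac12\|q-q'\|_1^2$ by Pinsker's inequality. It also dominates
$$\sum_j\Big(\sqrt{q_j}-\sqrt{q'_j}\Big)^2\ge\frac12\sum_j\frac{(q_j-q_j')^2}{q_j+q_j'}.$$
Write $\widehat q_s=q(\widehat\lambda_s)$ and $\widetilde q_s=q(\widetilde\lambda^s)$. Lemma A.1 gives
$$\mathbb E\sum_s\tau_s^{-2}\sum_j\frac{(\widehat q_{s,j}-\widetilde q_{s,j})^2}{\widehat q_{s,j}+\widetilde q_{s,j}}=O(K^2).\tag{11}$$
If $k$ and $k+1$ both lie in $I_s$, the triangle inequality gives
$$\|\widetilde q_{s+1}-\widetilde q_s\|_1^2\le6\big[D(y_k,\widetilde\lambda^{s+1})+D(y_k,\lambda_{k+1})+D(\widetilde\lambda^s,\lambda_{k+1})\big].$$
Average over these $M-1$ indices, and use $\frac12-\tau_s\ge\frac1{10}$ for $s\ge1$. Lemma A.1 yields
$$\sum_{s\ge1}\tau_s^{-2}\,\mathbb E\big[\|\widetilde q_{s+1}-\widetilde q_s\|_1^2+\|\widehat q_s-\widetilde q_s\|_1^2\big]=O(K^2).\tag{12}$$

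*Step 3. The total support visited.* Let $\Xi=\sum_j\max_{s<S}(\widehat q_{s,j}+\widetilde q_{s,j})$. For every integer $s_0\ge1$,
$$\Xi\le2s_0+2+\sum_{s\ge s_0}\big(2\|\widetilde q_{s+1}-\widetilde q_s\|_1+\|\widehat q_s-\widetilde q_s\|_1\big).$$
By (12) and Cauchy–Schwarz, $\mathbb E\,\Xi=O(s_0+K/\sqrt{s_0})$. Taking $s_0=\lceil K^{2/3}\rceil$ gives $\mathbb E\,\Xi=O(K^{2/3})$.

*Step 4. Cancellation.* Given the trajectory, the vectors $\widehat q_s-\widetilde q_s$ are independent. Rademacher symmetrization in each coordinate gives
$$W\,\mathbb E\|r(x^S)-r(\bar x^S)\|_1\le4\,\mathbb E\sum_j\Big(\sum_{s<S}\tau_s^{-2}(\widehat q_{s,j}-\widetilde q_{s,j})^2\Big)^{1/2}.$$
Multiply and divide each inner term by $\widehat q_{s,j}+\widetilde q_{s,j}$, and bound the multiplier by its maximum over $s$. By Cauchy–Schwarz and (11), the right side is at most $(\mathbb E\,\Xi)^{1/2}\cdot O(K)=O(K^{4/3})$. ∎

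## Appendix C. Proofs of the Lower Bounds

In C.1–C.4 we consider only epochs $s<T$. Constants in $O_\beta$ and $\Omega_\beta$ may depend on $\beta_0$, while constants in $O$ do not.

The notation $o(\cdot)$ refers to the limit $T/P\to\infty$, $T/P^2\to0$ with $\beta_0$ fixed. It is uniform in $K$ and $n$ satisfying (4), and in the trajectories considered. In this limit $P,K\to\infty$ and $\beta\to\beta_0$. Any assertion that holds eventually in this limit holds under (4) once $\delta$ is small enough.

### C.1 Proof of Proposition 5.1

*Step 1. The identity.* The log-normalizer of row $(a,i)$ equals $g_{a,j}-C_a^{ij}-\ln p^{(a)}_{ij}(g)$ for every $j$. Averaging against $\pi^t$ gives
$$4\Phi(g)=\sum_{a,i,j}\pi_a^{t,ij}g_{a,j}-\sum_{a,i,j}\pi_a^{t,ij}\Big(C_a^{ij}+\ln\frac{\pi_a^{t,ij}}{\mu_{a,i}}\Big)+\mathrm{KL}_t(g).$$
In input $2+l$, blocks $(l,0)$ and $(l,1)$ receive mass $\kappa_l/3$ and $(1-\kappa_l)/3$. In the other inputs they receive $1/6$. Since $\sum_ag_{a,j}=0$, the first sum is $\langle\xi(t),X\rangle/3$.

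In the second sum, the costs $\ln N^2$ and $\ln B$ cancel against the logarithms. What remains is $|t|^2/6-e_t/3$, where $e_t$ is the sum of the binary entropies of $\kappa_1$ and $\kappa_2$. This proves (7). Taking $t=t(X)$ gives $12\Phi(g)\ge\Psi(X)-1$.

*Step 2. The comparison point.* Put $\bar b=\frac12\sum_{l,\varsigma}b_{l,\varsigma}$. For $j=(v,t)$ and $\Delta=\Delta(t,X)$, define
$$\begin{aligned}U_{1,j}&=\langle v,X\rangle/N+\Psi(X)-\bar b+\tfrac12|t|^2-\Delta/4,\\U_{2,j}&=-\langle v',X\rangle/N-\Delta/4,\qquad U_{2+l,j}=b_{l,\sigma_l}-\Delta/4 .\end{aligned}$$
We have $b_{1,\sigma_1}+b_{2,\sigma_2}=\bar b+\langle(\frac12,\frac12)-\sigma,X\rangle$. By (5) and (6), the four entries therefore sum to zero. Admissibility gives $\|U\|_\infty\le4PT$. The non-edges then change each normalizer by a relative amount at most $ne^{-K/4}=o(1)$.

By (5), $e^{-3/32}\le\sum_te^{-\Delta(t,X)/4}=O(1)$. This proves the last bound in (8). It also shows that, up to $O(1)$, the log-normalizers are as follows:

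- $\langle v,X\rangle/N+\Psi(X)-\bar b$ for row $v$ of input 1;
- $-\langle v',X\rangle/N$ for row $v'$ of input 2;
- the value of $h$ on the corresponding block for each shared or private row.

The three private values of block $(l,\varsigma)$ sum to $-b_{l,\varsigma}$. Hence $12\Phi(U)=\Psi(X)-\bar b+2\bar b-\bar b+O(1)$. ∎

### C.2 Inner-Loop Estimates

In epoch $s$, put $\theta_s=4/(s+8)$ and $\alpha_s=(1-\theta_s)/9\in[\frac1{18},\frac19]$. Define $\zeta_k=\theta_sz_k+(1-\theta_s)\widetilde\lambda^s$ for $sM\le k\le sM+M$. This sequence is defined anew in each epoch. From (1),
$$\begin{gathered}\zeta_k=\zeta_{k-1}-\alpha_s\widetilde G_k,\qquad\lambda_k=(\tfrac12+\tau_s)\zeta_{k-1}+(\tfrac12-\tau_s)y_{k-1},\\y_k-\zeta_k=(\tfrac12-\tau_s)(y_{k-1}-\zeta_{k-1})-\tfrac{\theta_s}9\widetilde G_k .\end{gathered}\tag{13}$$

By (3), $\|\widetilde G_k\|_2\le3$ and $\|\widetilde G_k\|_1\le6$. Each heavy entry of $\widetilde G_k$ is thus at most $6/B$ in absolute value. Summing the step lengths in (1) shows that all iterates have Euclidean norm at most $n^2$. Their heavy entries are bounded by $PT+O_\beta(T^2)\le K^2$.

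Call the first $\lceil K\rceil$ steps of an epoch *initial*. The contraction in (13) shows that at every later step:

- $\|y_k-\zeta_k\|_2\le\frac12$ and $\|\lambda_k-\zeta_{k-1}\|_2\le\frac12$;
- the heavy parts of $y_k$, $\lambda_k$ and $\zeta_k$ agree up to $O(1/B)$.

The heavy part of $\zeta_k$ moves by $O(M/B)=O_\beta(1)$ during an epoch. Divide the non-initial steps into *windows* of length between $K^{30}$ and $3K^{30}$. Within a window, the heavy parts move by $o(1)$.

We next define a concentration event. Let $\varepsilon_k=\widetilde G_k-G(\lambda_k)$ and $\rho_k=\|\zeta_k^{\rm L}\|_2$. Consider the following martingale differences, all bounded by an absolute constant:

- each light coordinate and each block sum of $\varepsilon_k$;
- $\langle\varepsilon_k^{\rm L},\zeta_{k-1}^{\rm L}\rangle/\max\{\rho_{k-1},K^p\}$ for $p=5,6$;
- $F_k-\mathbb E_kF_k$, with $F_k$ defined in (19) below.

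Let $\mathcal G$ be the event that each of their sums over every interval $I\subset I_s$, $s<T$, is at most $K\sqrt{|I|}$ in absolute value. Azuma's inequality and a union bound give
$$\Pr(\mathcal G)\ge1-n^{O(1)}e^{-\Omega(K^2)}\ge\tfrac12.$$
We work on $\mathcal G$ until the end of C.4.

Let $\Gamma(g)\in\mathbb R^{4\times5}$ collect the block sums of $G(g)$. Regard $X$ as a linear map on the subspace $\{h:\sum_ah_a=0\}$, and let $X^*$ be its adjoint. A direct computation gives $XX^*=\frac32I$.

**Lemma C.1.** *The light parts of $\zeta_k,\lambda_k,y_k$ have Euclidean norm at most $K^6$. In every window, $\|\operatorname{avg}G^{\rm L}(\lambda_k)\|_2\le K^{-11}$. Let $h$ be the heavy part of the first $\lambda_k$ in a window. If $|\Lambda(X(h))|\le P/30$ and $\|h\|_\infty\le PT/2$, then the window averages satisfy*
$$12\operatorname{avg}\Phi(\lambda_k)\le\Psi(X(h))+O(1),\qquad\operatorname{avg}D(U(h),\lambda_k)=O(1),\tag{14}$$
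$$12\operatorname{avg}\Gamma(\lambda_k)=X^*\nabla\Psi(X(h))+O(1/P).\tag{15}$$

*Proof.* *Step 1. Boundedness.* Compare $\lambda_k$ with the point obtained by setting its light part to zero. There $\Phi\le K^2+\ln n$. Convexity and (9) give
$$\langle G^{\rm L}(\lambda_k),\lambda_k^{\rm L}\rangle\ge\tfrac14\|\lambda_k^{\rm L}\|_\infty-2K^2 .$$
There are at most $K^5$ light coordinates. At a non-initial step with $\rho_{k-1}\ge K^5$, it follows that $\langle G^{\rm L}(\lambda_k),\zeta^{\rm L}_{k-1}\rangle\ge\rho_{k-1}K^{-5/2}/5$. Hence
$$\rho_k\le\rho_{k-1}-K^{-3}-\alpha_s\langle\varepsilon_k^{\rm L},\zeta_{k-1}^{\rm L}\rangle/\rho_{k-1}.$$
Over an interval $I$ of such steps, $\rho$ increases by at most $K\sqrt{|I|}-K^{-3}|I|\le K^5/4$.

Suppose that an epoch starts with $\rho\le8K^5$, and that the light parts of $y_{sM}$ and $\widetilde\lambda^s$ have norm at most $3K^5$. This holds for $s=0$. Then $\rho\le12K^5$ throughout the epoch. It falls below $K^5$ within $K^9$ non-initial steps and afterwards stays below $2K^5$. By (13), $\|y_k^{\rm L}\|_2\le12K^5+1$ throughout, and $\|y_k^{\rm L}\|_2\le2K^5+1$ after those steps.

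Since $M\ge K^{100}$, the light part of the next snapshot has norm at most $3K^5$. At the end of the epoch, $\theta_s\|z_k^{\rm L}\|_2\le5K^5$. The next epoch therefore starts with $\rho\le8K^5$, which closes the induction.

*Step 2. Window averages.* Sum the first identity in (13) over a window $I$. On $\mathcal G$,
$$\|\operatorname{avg}G^{\rm L}(\lambda_k)\|_2\le36K^6/|I|+K^{7/2}/\sqrt{|I|}\le K^{-11}.$$
Similarly, summing the expansions of $\rho_k^2-\rho_{k-1}^2$ gives
$$\operatorname{avg}\langle G^{\rm L}(\lambda_k),\zeta_{k-1}^{\rm L}\rangle\le9K^{12}/|I|+\tfrac12+K^7/\sqrt{|I|}.$$
Since $\|G\|_2\le1$, we obtain $\operatorname{avg}\langle G^{\rm L}(\lambda_k),\lambda_k^{\rm L}-U(h')^{\rm L}\rangle\le3$ simultaneously for all admissible $h'$.

*Step 3. Comparison.* The definition of $D$ and Step 2 give
$$\Phi(U(h'))\ge\operatorname{avg}\big[\Phi(\lambda_k)+D(U(h'),\lambda_k)\big]+\langle\operatorname{avg}\Gamma(\lambda_k),h'-h\rangle-4 .$$
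Proposition 5.1 gives $12\Phi(\lambda_k)\ge\Psi(X(h))-2$ throughout the window. Taking $h'=h$ and using (8) proves (14).

Every $h'$ with $\|h'-h\|_2=P$ is admissible. For such $h'$, the same inequalities and the smoothness of $\Psi$ give
$$\langle12\operatorname{avg}\Gamma(\lambda_k)-X^*\nabla\Psi(X(h)),\,h'-h\rangle\le O(1).$$
Maximizing over $h'$ proves (15). ∎

### C.3 Motion of the Heavy Coordinates

Let $h_s$ be the heavy part of $\widetilde\lambda^s$, and let $\dot h_s$ be that of $\theta_s(z_{sM}-\widetilde\lambda^s)$. Put $X_s=X(h_s)$, $V_s=X(\dot h_s)$ and $t^s=t(X_s)$. At non-initial steps of epoch $s$, the heavy parts of $\lambda_k$ and $y_k$ are $h_s+\dot h_s+O_\beta(1)$.

**Lemma C.2.** *The hypothesis on $h$ in Lemma C.1 holds in every window. There are $\Omega_\beta(T)$ epochs, called good, with $s=\Omega_\beta(T)$ and pairwise distinct labels $t^s$. At every non-initial step of a good epoch, the position $X$ of $\lambda_k$ satisfies*
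$$\Omega(\beta)\le\Delta(t^s,X)\le O_\beta(1).\tag{16}$$

*Proof.* *Step 1. The recurrence.* Call epoch $s$ *regular* if
$$|\Lambda(X_s)|\le P/40,\qquad\|h_s\|_\infty\le PT/4,\qquad\|\dot h_s\|_\infty\le\sqrt\beta P.$$
All windows of a regular epoch satisfy the hypothesis of Lemma C.1. Initial steps form a fraction $O(K^{-99})$ of the epoch, so they are negligible in all averages below. Thus $h_{s+1}=h_s+\dot h_s+O_\beta(1)$. The $z$-update gives
$$\dot h_{s+1}=\frac{s+4}{s+9}\Big(\dot h_s-\frac19\sum_{I_s}\widetilde G_k^{\rm heavy}\Big)+O_\beta\Big(\frac1{s+1}\Big).$$

In a regular epoch, $\nabla\Psi(X_s)=O(1)$, and it differs from the gradient at each window position by $O_\beta(1/P)$. A heavy entry of $\widetilde G_k$ is its block sum divided by the block size. Using (15), the event $\mathcal G$ and $M/(108B)=2\beta/3$, we obtain
$$\dot h_{s+1}=\frac{s+4}{s+9}\dot h_s-\frac{2\beta}3X^*\nabla\Psi(X_s)+O_\beta\Big(\frac1P+\frac1{s+1}\Big).\tag{17}$$
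Applying $X$ gives
$$X_{s+1}=X_s+V_s+O_\beta(1),\qquad V_{s+1}=\frac{s+4}{s+9}V_s-\beta\nabla\Psi(X_s)+O_\beta\Big(\frac1P+\frac1{s+1}\Big),\tag{18}$$
with $X_0=(-PT/100,0)$ and $V_0=0$. Over $T$ epochs, the velocity errors sum to $O_\beta(T/P+\ln T)=o(P)$. The position errors sum to $O_\beta(T)=o(P^2)$.

*Step 2. All epochs are regular.* By (18), the energy $\frac12|V_s|^2+\beta\Psi(X_s)$ increases by at most $O_\beta(1+P/(s+1))$ in a regular epoch. These increases sum to $o(P^2)$. If all earlier epochs are regular, then
$$|\Lambda(X_s)|\le P/100+o(P),\qquad|V_s|\le\sqrt\beta P/100+o(P).$$
By (17), the component of $\dot h_s$ in $\ker X$ is $o(P)$. Hence
$$\dot h_s=\tfrac23X^*V_s+o(P),\qquad h_s=h_0+\tfrac23X^*(X_s-X_0)+o(PT).$$
Since $\|\frac23X^*V\|_\infty\le\frac12\|V\|_\infty$, epoch $s$ is regular. Induction covers all $s<T$.

When $u(X_s)\le0$, we have $\nabla\Psi(X_s)=(X_{s,1}/T^2,X_{s,2}/P^2)$. The same computation then applies to the transverse energy $E_s=\frac12V_{s,2}^2+\frac\beta2X_{s,2}^2/P^2$. Up to errors with sum $o(P^2)$, the increment $E_{s+1}-E_s$ lies between $-10E_s/(s+9)$ and $0$.

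*Step 3. The approach.* Let $s_1$ be the first epoch with $u(X_s)>0$, or $T$ if there is none. Up to $s_1$ we have $E_s=o(P^2)$, so $X_{s,2}=o(P^2)$ and $V_{s,2}=o(P)$. With $\omega_s=(s+4)(s+5)\cdots(s+8)$, equation (18) gives
$$V_{s,1}=-\frac\beta{T^2}\sum_{i<s}\frac{\omega_{i+1}}{\omega_s}X_{i,1}+o(P).$$
Interpolate $Y(\vartheta)=100X_{s,1}/(PT)$ at the times $\vartheta=\sqrt\beta s/T$. These functions are uniformly Lipschitz, and every subsequential limit satisfies
$$Y(0)=-1,\qquad Y'(\vartheta)=-\int_0^\vartheta(z/\vartheta)^5\,Y(z)\,dz .$$
The formula for $V_{s,1}$ shows that the rescaled velocities converge as well. By Gronwall's inequality the solution is unique. It equals $-8J_2(\vartheta)/\vartheta^2$, where $J_2$ is the Bessel function. Its first zero $\vartheta_0<6$ has $Y'(\vartheta_0)>0$.

Since $u(X_s)=\frac45X_{s,1}+o(PT)$, it follows that
$$s_1=(\vartheta_0+o(1))T/\sqrt\beta<T/2,\qquad V_{s_1}=(\gamma P,0)+o(P),\qquad\gamma:=\sqrt\beta\,Y'(\vartheta_0)/100 .$$
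Also $u(X_{s_1})=O_\beta(P)$, so $X_{s_1}=o(P^2)$. We take $\beta_0$ large enough that $\gamma\ge4$.

*Step 4. The collision.* Now rescale by $Y(\vartheta)=\sqrt\beta X_s/(\gamma P^2)$ at the times $\vartheta=\sqrt\beta(s-s_1)/P$. On bounded time intervals, the friction and the force $X_1/T^2$ have total effect $O_\beta(P/T)=o(1)$. So (18) is an Euler scheme, with vanishing step and vanishing total perturbation, for the Lipschitz system
$$Y''=-u(Y)_+(\tfrac45,-\tfrac35)-(0,Y_2),\qquad Y(0)=0,\quad Y'(0)=(1,0).$$
Positions and velocities converge by the discrete Gronwall inequality.

The solution is explicit. For $\varphi=\sqrt{2/5}\,\vartheta\in[0,\pi]$,
$$Y=\sqrt{\tfrac52}\Big[\tfrac25\sin\varphi\,(2,1)+\tfrac1{10}\sin2\varphi\,(1,-2)\Big],\qquad u(Y)=\sqrt{\tfrac25}\,\sin\varphi\,(1+\cos\varphi)\ge0 .$$
At $\varphi=\pi$ it returns to the origin with velocity $(-\frac35,-\frac45)$. A time $\vartheta'$ later,
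$$Y=(-\tfrac35\vartheta',-\tfrac45\sin\vartheta'),\qquad u(Y)=\tfrac{12}{25}(\sin\vartheta'-\vartheta')\le0 .$$
Let $s_2$ be the epoch nearest to $\vartheta'=2\pi$.

*Step 5. The zigzag.* For a small $c_\beta>0$ and $s_2\le s\le s_2+c_\beta T$, we claim that
$$V_{s,1}\le-\gamma P/2,\qquad\tfrac34\gamma P\le\sqrt{2E_s}\le\gamma P .$$
While these bounds hold, the rescaled position has $Y_1\le-3$ and $|Y_2|\le1$, so $u(X_s)<0$. By (18) and Step 2, $V_{s,1}$ and $E_s$ change by at most $O_\beta(P/T)$ and $O_\beta(P^2/T)$ per epoch. The additional errors sum to $o(P)$ and $o(P^2)$. At $s_2$ we have $V_{s,1}=-\frac35\gamma P+o(P)$ and $\sqrt{2E_s}=\frac45\gamma P+o(P)$. The claim follows by induction.

Call an epoch in this range *good* if $|V_{s,2}|\ge\gamma P/2$. Apply the Euler estimate of Step 4 on each stretch of $\lceil\pi P/\sqrt\beta\rceil$ epochs. There $V_{s,2}$ is within $o(P)$ of half a period of a sinusoid with amplitude at least $\frac34\gamma P$. Hence at least a third of the epochs in the range are good.

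Suppose that good epochs $s<s'$ have the same label. Then $|X_{s,1}-X_{s',1}|\le T$, so $s'-s=O(T/P)=o(P)$. Between them the second velocity coordinate changes by $o(P)$. Therefore $|X_{s',2}-X_{s,2}|\ge\gamma P/3>P$, which contradicts the equality of the labels.

Finally, in a good epoch $t^s_1=0$, so $\Delta(t^s,X)=\frac12|t^s-\Lambda(X)|^2$. For $X=X_s+V_s+O_\beta(1)$, the second coordinate contributes at least $\gamma^2/32=\Omega(\beta)$. The upper bound in (16) holds because $\Lambda$ is $O(1/P)$-Lipschitz. ∎

### C.4 Proof of Proposition 5.2

Part 1 follows from the bound $K^{-11}$ in Lemma C.1, since there are at most $K^5$ light coordinates.

For part 2, consider the columns $j=(v,t^s)$ in epoch $s$. Let $o_j$ be the value of $b_{1,\sigma_1}+b_{2,\sigma_2}$ at $\zeta_{sM}$, and define
$$Z_{k,v}=(\zeta_k)_{3,j}+(\zeta_k)_{4,j}-o_j,\qquad F_k=\sum_{v\in\mathbb T}\sqrt{1+Z_{k,v}^2}.\tag{19}$$
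Set $F_k=0$ if $t^s$ is not a label. Both $t^s$ and $o_j$ are known at the start of the epoch, and $|F_k-F_{k-1}|\le1$. This justifies the use of $F_k$ in the definition of $\mathcal G$.

Fix a good epoch, and abbreviate $p_v=p^{(1)}_{v,(v,t^s)}$.

*Step 1. The snapshot uses these columns.* Apply convexity, the bound $|\Phi(y_k)-\Phi(\lambda_k)|\le1$, and (14) in epoch $s-1$. This gives
$$12\Phi(\widetilde\lambda^s)\le\operatorname{avg}_{I_{s-1}}\Psi(X(y_k))+O(1)\le\Psi(X_s)+O(1).$$
For the last inequality, the positions $X(y_k)$ average to $X_s$, and the non-initial ones lie within $O_\beta(1)$ of it. The Jensen gap is therefore $o(1)$.

By (7), $\mathrm{KL}_{t^s}(\widetilde\lambda^s)=O(1)$. Every row contributes a nonnegative amount to this divergence, so $\operatorname{avg}_v\ln(1/p_v(\widetilde\lambda^s))=O(1)$. Hence $p_v(\widetilde\lambda^s)\ge c_1$ for at least 90% of the points $v$, where $c_1>0$ does not depend on $\beta_0$.

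*Step 2. The inner iterates mostly avoid them.* In each window, (10) and the data-processing inequality give
$$12D(U(h),\lambda_k)\ge\operatorname{avg}_v\big[p_v(\lambda_k)\ln(1/p_v(U(h)))\big]-\ln2 .$$
By (8), (14) and (16), $\operatorname{avg}_{v,k}p_v(\lambda_k)=O(1/\beta)$. We now fix $\beta_0$ so large that this average is at most $c_1/20$. Then $p_v(\lambda_k)\le c_1/2$ for at least 90% of the non-initial pairs $(v,k)$.

*Step 3. Their coordinates are confined.* By (7), (14) and (16), the average of $\mathrm{KL}_{t^s}(\lambda_k)$ over non-initial steps is $O_\beta(1)$.

Let $a=2+l$, and let $j'$ be a column of block $(l,\sigma_l)$. The columns $j=(v,t^s)$ and $j'$ have edges in the same shared row $i$. Their costs and reference masses give
$$g_{a,j}-b_{l,\sigma_l}=\ln\frac{\pi_a(g)^{ij}}{\pi_a^{t^s,ij}}-\ln\frac{\pi_a(g)^{ij'}}{\pi_a^{t^s,ij'}}+O(1).$$
The reference plan is uniform on the columns $(v,t^s)$, with total mass $1/3$. It gives mass at least $1/10$ to each block $(l,\varsigma)$. Probability vectors satisfy $\sum p\,|\ln(p/p')|\le\mathrm{KL}(p\|p')+2$. At $g=\lambda_k$, the left side therefore has mean absolute value $O_\beta(1)$ over $(v,k)$.

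The heavy coordinates move by $O_\beta(1)$ in the epoch, and $\|\lambda_k-\zeta_{k-1}\|_2\le\frac12$. So there is a constant $C_\beta$ such that $|Z_{k-1,v}|\le C_\beta$ for at least 90% of the non-initial pairs.

*Step 4. Confinement against noise requires a residual.* Call $(v,k)$ *active* if
$$p_v(\widetilde\lambda^s)\ge c_1,\quad p_v(\lambda_k)\le c_1/2,\quad|Z_{k-1,v}|\le C_\beta,\quad|G_j^+(\widetilde\lambda^s)|\le c_1/8 .$$
These conditions are determined before the $k$th draw. The last one fails for at most $16/c_1$ points $v$, since $\|G\|_1\le2$. By Steps 1–3, at least two thirds of the pairs in $\mathbb T\times I_s$ are active.

Row $v$ of input 1 is drawn with probability $1/(12N^2)$. In that case (3) gives
$$Z_{k,v}-Z_{k-1,v}=-\alpha_s\Big[G_j^+(\widetilde\lambda^s)-\tfrac12\big(p_v(\lambda_k)-p_v(\widetilde\lambda^s)\big)\Big].$$
For an active pair, this increment has absolute value between $c_1/144$ and $1$. For every pair, its conditional mean over all draws is $-\alpha_sG_j^+(\lambda_k)$.

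The function $\sqrt{1+z^2}$ is convex, 1-Lipschitz, and strongly convex on bounded intervals. Consequently,
$$\mathbb E_kF_k-F_{k-1}\ge-\alpha_s\sum_v|G^+_{(v,t^s)}(\lambda_k)|+\Omega_\beta(1)\,\frac{\#\{v:(v,k)\text{ active}\}}{N^2}.$$
Sum over $k\in I_s$. On $\mathcal G$ we have $0\le F_k\le K^{11}$, so the left side sums to at most $K^{11}+K\sqrt M=o(M)$. It follows that
$$\operatorname{avg}_{I_s}\sum_v|G^+_{(v,t^s)}(\lambda_k)|=\Omega_\beta(1).$$
Since $\beta_0$ is now an absolute constant, Lemma C.2 completes the proof. ∎

### C.5 Proof of Theorem 4.3

Choose $T=\min\{S,\lfloor c_2K^{2/3}\rfloor\}$ and $P=\lceil\sqrt{T/\delta}\rceil$. Condition (4) holds if $c_2$ is small and $c_0$ is large. For a light column $j$, put
$$r_j^+=r(x^S)_{3,j}+r(x^S)_{4,j}=\frac1W\sum_{s<S}\frac{G_j^+(\widehat\lambda_s)}{\tau_s}.$$

Condition on a trajectory satisfying Proposition 5.2, and write $\mathbb E'$ for the remaining expectation. The summands are then independent. For a good epoch $s$ and $j=(v,t^s)$, Jensen's inequality over the other epochs gives
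$$2\,\mathbb E'|r_j^+|\ge\mathbb E'|r_j^+-\mathbb E'r_j^+|\ge\frac{\mathbb E'|G_j^+(\widehat\lambda_s)|-|\mathbb E'G_j^+(\widehat\lambda_s)|}{W\tau_s}.$$
Different good epochs use disjoint sets of columns. Summing over them gives
$$\mathbb E'\sum_{j\ \rm light}|r_j^+|=\Omega(T^2/S^2).$$
Such trajectories have probability at least $1/2$, and the theorem follows. ∎

For rounding we need the same bound for positive parts:
$$\mathbb E\sum_{j\ \rm light}(r_j^+)_+=\Omega\big(\min\{1,K^{4/3}/S^2\}\big).\tag{20}$$
Use $2z_+=|z|+z$. If $T=S$, then part 1 of Proposition 5.2 gives $\sum_j|\mathbb E'r_j^+|\le1/K$ on the trajectories above. If $T<S$, then $T^2=\Omega(K^{4/3})$, while Theorem 4.2 gives $\sum_j|\mathbb Er_j^+|=O(K/S^2)$. In both cases the mean is negligible for large $c_0$.

### C.6 Proof of Corollary 4.4

Here $K=1/\eta$.

*Step 1. Upper bound.* By (2) and Proposition 4.1, the expected entropic objective gap is $O(\eta K^2/S^2)$. The entropy of each plan lies in $[0,2\ln n]$, and rounding adds at most $2\|r(x^S)\|_1$ to the cost. By Theorem 4.2, the expected excess cost is at most
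$$2\eta\ln n+O(\eta^{-4/3}/S^2).$$
This proves part 1.

*Step 2. Non-edges are expensive.* Take the instance of Theorem 4.3. The shift by $g^0$ changes the cost of all feasible plans by the same constant, so we may use the unshifted costs.

Let $\ell=\ln(N^2/B)$. Give potential $\ell$ to the rows indexed by $\mathbb T$, and potential $\ln B$ to all other rows. Give each light column the potentials $(-\ell,-\ell,\ell,\ell)$ in the four inputs, and each heavy column potential zero. The column potentials lie in $H$.

The reduced costs are nonnegative. They vanish on the support of the feasible plans $\pi^t$ with $t=0$, and they are at least $K/3$ on non-edges. After the costs are divided by $K$, the excess cost of any feasible solution is therefore at least one third of its weighted mass on non-edges.

*Step 3. Rounding uses non-edges.* For $a\in\{1,2\}$, the rank-one correction adds mass $4(r(x^S)_{a,j})_-$ to column $j$. A light column has exactly one edge in input $a$, and the deficit of that row is at most its mass $1/(3N^2)$. So at most $1/(3N^2)$ of the total mass added to light columns lies on edges.

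Since $r(x^S)_{1,j}+r(x^S)_{2,j}=-r_j^+$ and $N^2\ge K$, the weighted non-edge mass after rounding is at least $\sum_{j\ \rm light}(r_j^+)_+-1/K$. By (20), the expected excess cost is at least
$$\Omega\big(\min\{1,\eta^{-4/3}/S^2\}\big)-\eta/3 .$$
For $\eta\le\epsilon$ and $S\le c'\epsilon^{-7/6}$, this exceeds $\epsilon$ when $c'$ and $\epsilon$ are small enough. ∎
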